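# Equilibrium Selection in Misspecified Markov Decision Processes with Omitted States

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent controls a finite-state Markov decision process using a smooth parametric model that omits part of the state. Mixed Berk-Nash equilibria can then form a continuum, and the customary selection lets mixing depend only on the variables in the model. I show that optimal learning selects differently. For priors with a positive continuous density, and under identification and nondegeneracy conditions, every limit of the state-action frequencies comes from a stationary law of an optimally controlled random walk. For one-parameter log-concave models with absolutely continuous scores, full support, and nondegenerate single ties between actions, the frequencies converge almost surely at every discount factor, and the finitely many possible limits are identified exactly. If such an agent also regards her problem as static, then for an open and dense set of true processes she reaches no mixed equilibrium that satisfies the customary selection.

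## 1 Introduction

The long-run behavior of Bayesian agents with misspecified models is well studied when the agent faces the same problem in every period (e.g., Esponda and Pouzo [2016], Esponda, Pouzo, and Yamamoto [2021], Fudenberg, Lanzani, and Strack [2021], Heidhues, Kőszegi, and Strack [2021]). Esponda and Pouzo [2021], henceforth EP, extend the analysis to Markov decision processes. Their motivation is an agent who simplifies a complex environment by leaving state variables out of her model. They give conditions under which a limit of state-action frequencies, if one exists, is a Berk-Nash equilibrium. They leave convergence open.

For the agents who motivate the theory, this conclusion can be weak. An agent who is indifferent between two actions is indifferent in all the states that her model treats alike. Equilibrium allows a different mixing probability in each of these states, and too few equations restrict those probabilities. In their effort example, EP deal with this by requiring the agent to mix in the same way in states that she considers equivalent. I call such equilibria *blind*.

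This paper determines which equilibrium is selected by learning. At date $t$, one observation moves the agent's estimate by an amount of order $1/t$. Near a mixed steady state, her distance from indifference is of the same order. Recent observations therefore decide what she does, however much data she has. These observations are correlated with the omitted state, and so are her actions. The value of experimentation is also of order $1/t$, so the fact that it vanishes is no reason to ignore it.

I call $t$ times the perceived advantage of an action its *tally*. In the limit the tally is a controlled random walk, and the agent's learning problem becomes a dynamic program for this walk. A *tally equilibrium* is a Berk-Nash equilibrium generated by a stationary law of the optimally controlled walk. There are three main results, all for smooth models and priors with a positive continuous density.

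First, every strongly identified, nondegenerate steady state is a tally equilibrium (Theorem 1). This holds for any number of parameters and ties and any discount factor. With a single tie, the optimal control is a cutoff rule (Proposition 1). Experimentation only moves the cutoff, which has no effect on long-run frequencies.

Second, I settle convergence for one-parameter log-concave models with absolutely continuous scores, full support, and nondegenerate single ties (Theorem 2). There are finitely many tally equilibria, the frequencies converge to one of them almost surely, and each is reached with positive probability.

Third, suppose that an agent in this class regards her problem as static. For an open and dense set of true processes, no mixed blind equilibrium is a steady state (Theorem 3). The difference shows up in beliefs and action frequencies, without reference to the omitted state. It can be large. In the two-state example of Section 4, the unique blind equilibrium predicts investment in 50 percent of periods, and the agent invests in 90 percent.

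The closest convergence result is that of Esponda, Pouzo, and Yamamoto [2021] for one-parameter static problems. They derive a differential inclusion that permits any mixture of optimal actions at a point of indifference. With omitted states, such an inclusion cannot select within the continuum. Anderson, Duanmu, Ghosh, and Khan [2022] extend EP to infinite spaces, again with a foundation conditional on convergence. Satpathy [2026] proves convergence results for coarse Q-learning with logit choice, where choice probabilities are smooth in valuations and the present effect is absent. Gopalan and Thoppe [2022] and Banchio and Mantegazza [2022] study greedy reinforcement learning along surfaces of indifference, and the latter show that it can synchronize different players.

Some tools come from applied probability. Random walks whose steps depend on the sign of their position go back to Kemperman [1974]. Averaging a fast process on a compactified space is the method of Hunt and Kurtz [1994]. Here the rule governing the fast process is not given, and must be derived from the Bayesian dynamic program.

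Sections 2 and 3 contain the model and the equilibrium concept. Section 4 gives the example, Section 5 states the learning results, and the Appendix contains the proofs.

## 2 Markov decision processes

**Definition 1.** A **Markov decision process** (MDP) with omitted states consists of:

- finite sets of states $S$, actions $X$, and cells $O$, and a surjection $s\mapsto o(s)\in O$;
- a standard Borel space of outcomes $Y$ and a measurable map $y\mapsto o(y)\in O$;
- a transition function $Q(ds',dy\mid s,x)$ under which $o(s')=o(y)$ almost surely;
- a bounded measurable payoff function $\pi(o,x,y)$ and a discount factor $\delta\in[0,1)$.

In period $t$ the state is $s_t$, its cell is $o_t$, and the agent chooses $x_t$. Then $(s_{t+1},y_t)$ is drawn from $Q(\cdot\mid s_t,x_t)$ and the agent observes $y_t$. The cell is the part of the state that enters her model. The rest may be unobserved, or observed and considered irrelevant.

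Let $m_t\in\Delta(S\times X)$ be the empirical distribution of $(s_\tau,x_\tau)_{\tau<t}$. A distribution $m$ is **stationary** if $\sum_xm(s',x)=\sum_{s,x}m(s,x)Q(s'\mid s,x)$ for all $s'$.

## 3 Subjective Markov decision processes

### 3.1 Setup

The agent believes that, for some $\theta\in\Theta$, outcomes are drawn from
$$Q_\theta(dy\mid o,x)=e^{\ell(\theta;o,x,y)}\lambda(dy\mid o,x),$$
where $\lambda$ is a fixed probability kernel. The MDP together with this family and a prior $\mu_0$ is a **subjective MDP** (SMDP). It is **subjectively static** if there is only one cell.

**Definition 2.** An SMDP is **smooth** if:

- $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior;
- $\ell$ is measurable and $C^3$ in $\theta$, and $\ell$ and its first three derivatives are uniformly bounded;
- the true law of $y$ given $(s,x)$ is absolutely continuous with respect to $\lambda(\cdot\mid o(s),x)$;
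- $\mu_0$ has a positive continuous density on $\Theta$.

Smoothness is assumed throughout. The outcome space may be finite.

Up to a term that does not depend on $\theta$, the weighted Kullback-Leibler divergence is
$$K(m,\theta)=-\sum_{s,x}m(s,x)\,\mathbb E_{Q(\cdot\mid s,x)}\big[\ell(\theta;o(s),x,y)\big].$$
Call $m$ **strongly identified** if $K(m,\cdot)$ has a unique minimizer $\theta(m)$, this minimizer is interior, and the Hessian $H(m)$ there is positive definite. Let $X_\theta(o)$ be the set of optimal actions at $o$ for an agent who is certain of $Q_\theta$.

**Definition 3.** A strongly identified $m$ is a **Berk-Nash equilibrium** if it is stationary and $m(s,x)>0$ implies $x\in X_{\theta(m)}(o(s))$. Its **belief** is $\theta(m)$. It is **blind** if $m(x\mid s)$ depends on $s$ only through $o(s)$.

### 3.2 Equilibrium

Fix an interior $\theta$ and a positive definite matrix $H$. Let $\sigma(o)$ be the first element of $X_\theta(o)$ in a fixed ordering of $X$. The set of **ties** at $\theta$ is
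$$\mathcal E=\{(o,x):x\in X_\theta(o),\ x\ne\sigma(o)\}.$$
For $\vartheta\in\Theta$, let $V^\sigma_\vartheta$ be the value of the strategy $\sigma$ under $Q_\vartheta$. The advantage of $x$ over $\sigma$ is
$$A_\vartheta(o,x)=\int\{\pi(o,x,y)+\delta V_\vartheta^\sigma(o(y))\}\,Q_\vartheta(dy\mid o,x)-V_\vartheta^\sigma(o).$$
It is $C^3$ in $\vartheta$ and vanishes identically when $x=\sigma(o)$. At $\vartheta=\theta$ it is zero for $x\in X_\theta(o)$ and negative otherwise.

Let $G$ be the Jacobian of $(A_\vartheta(e))_{e\in\mathcal E}$ at $\theta$, and set
$$g(o,x,y)=GH^{-1}\nabla\ell(\theta;o,x,y)\in\mathbb R^{\mathcal E}.$$
At a late date $t$, the observation $(o,x,y)$ changes the posterior expected advantages by about $g/t$.

For $z\in\mathbb R^{\mathcal E}$, put $z(o,\sigma(o))=0$. The **tally problem** has actions $x\in X_\theta(o)$ and action values
$$w(o,x,z)=z(o,x)+\delta\int\max_{x'\in X_\theta(o(y))}w\big(o(y),x',z+g(o,x,y)\big)\,Q_\theta(dy\mid o,x).\tag{1}$$
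Since $g$ is bounded, (1) has a unique solution of at most linear growth, and this solution is Lipschitz in $z$.

**Definition 4.** A **tally law** for $(\theta,H)$ is a probability distribution $\nu$ of $(s,x,z)\in S\times X\times\mathbb R^{\mathcal E}$ such that:

(i) (*optimality*) almost surely, $x$ maximizes $w(o(s),\cdot,z)$ over $X_\theta(o(s))$;

(ii) (*stationarity*) if $(s',y)$ is then drawn from $Q(\cdot\mid s,x)$, the pair $(s',z+g(o(s),x,y))$ has the same law as $(s,z)$.

A strongly identified $m$ is a **tally equilibrium** if it is the marginal on $S\times X$ of a tally law for $(\theta(m),H(m))$.

Every tally equilibrium is a Berk-Nash equilibrium, and the two notions coincide when there are no ties. Multiplying $H$ by a positive number only rescales $z$.

The learning result needs a condition that prevents the tally from wandering without drift. Let $v$ solve (1) with $g$ replaced by zero. Then $v$ is continuous and positively homogeneous in $z$, and $w-v$ is bounded. The **drift** of $n\in\Delta(S\times X)$ is
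$$b(n)=\sum_{s,x}n(s,x)\,\mathbb E_{Q(\cdot\mid s,x)}[g(o(s),x,y)].$$

**Definition 5.** The pair $(\theta,H)$ is **nondegenerate** if there is a $C^1$ function $L:\mathbb R^{\mathcal E}\setminus\{0\}\to\mathbb R$, positively homogeneous of degree one, such that
$$\nabla L(z)\cdot b(n)<0$$
whenever $z\neq0$, $n$ is stationary, and $n$ uses only actions that maximize $v(o(s),\cdot,z)$. A strongly identified $m$ is nondegenerate if $(\theta(m),H(m))$ is.

The function $L$ need not be positive, so the condition does not assume stability.

### 3.3 Single ties

Suppose that $\mathcal E=\{(o^*,x^*)\}$. Write $\sigma_0=\sigma$, and let $\sigma_1$ be the strategy that instead plays $x^*$ at $o^*$. The unique $v$-optimal strategy is $\sigma_1$ for $z>0$ and $\sigma_0$ for $z<0$.

When $\sigma_j$ has a unique stationary distribution, denote its drift by $b_j$. Nondegeneracy then means that $b_0b_1\neq0$: take $L(z)=-b_1z$ for $z>0$ and $L(z)=-b_0z$ for $z<0$. Call the tie **restoring** if $b_1<0<b_0$.

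**Proposition 1.** *With a single tie and any $\delta\in[0,1)$, there is a number $c$ such that the unique optimal action at $o^*$ in the tally problem is $x^*$ for $z>c$ and $\sigma(o^*)$ for $z<c$.*

*Proof.* See Appendix A.1.

Translating $z$ does not change the marginal on $S\times X$. The modeler can therefore set $c=0$ and need not solve (1). What remains is the **sign chain** on $S\times\mathbb R$: play $\sigma_1$ if $z>0$ and $\sigma_0$ if $z\le0$, draw $(s',y)$ from $Q$, and add $g$ to $z$.

Say that $Q$ has **full support** if $Q(s'\mid s,x)>0$ for all $s,x,s'$ and the law of $y$ given $(s,x)$ is equivalent to $\lambda(\cdot\mid o(s),x)$.

**Proposition 2.** *Suppose that there is a single tie, $Q$ has full support, and $b_0b_1\ne0$. Suppose also that $g(o,x,\cdot)$ has an absolutely continuous law under $\lambda(\cdot\mid o,x)$ whenever $x\in X_\theta(o)$. Then a tally law exists if and only if the tie is restoring. In that case it is unique and, up to translation, it is given by the invariant law of the sign chain.*

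*Proof.* See Appendix A.2.

## 4 Example

This example lies in EP's finite framework and can be solved by hand.

**MDP.** A firm invests ($x=1$) or not ($x=0$). Demand is then high ($s'=1$) or low ($s'=0$). The outcome is $y=s'$ and the payoff is $x(s'-1/2)$. Let $q_{sx}\in(0,1)$ be the probability of high demand given $(s,x)$, and assume that
$$a_0\equiv q_{00}+q_{10}-1>0,\qquad a_1\equiv1-q_{01}-q_{11}>0.$$
Demand is then high more than half the time if the firm never invests, and less than half the time if it always does. Let $\rho_x=q_{1x}-q_{0x}$ be the persistence of demand under $x$.

**SMDP.** The firm believes that demand is i.i.d. and high with probability $\theta\in[\epsilon,1-\epsilon]$, where $\epsilon>0$ is small. Its prior density is proportional to $\theta^{1/2}$, which avoids exact indifference.

**Equilibrium.** Neither constant action is an equilibrium, so the equilibrium belief and the frequency of high demand both equal $1/2$. Let $\alpha_s$ be the probability of investing in state $s$. The only remaining condition is
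$$\sum_s\{\alpha_sq_{s1}+(1-\alpha_s)q_{s0}\}=1.$$
In the unique blind equilibrium, the odds of investing are $a_0/a_1$.

**Learning.** Let $z_t$ be $1/2$ plus the number of high observations minus the number of low ones. By symmetry, the posterior mean exceeds $1/2$ exactly when $z_t>0$. The firm believes that its action does not affect its information. For every $\delta$, it therefore invests exactly when $z_t>0$.

After the first switch, spells of investment and of inaction alternate. Spells of each kind are i.i.d., and their mean lengths are finite because $z_t$ drifts toward zero. Hence $m_t$ converges almost surely to some $m$. Let $\kappa$ be the number of spells of each kind per period.

An investment spell starts just after a high observation, and $z=1/2$ in both its first and last periods. It therefore contains one more high state than low states. The number of high observations that it generates equals its number of low states. Thus
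$$m(1,1)-m(0,1)=\kappa,\qquad q_{11}m(1,1)+q_{01}m(0,1)=m(0,1).$$
Solving shows that the frequency of investment is $\kappa(1+\rho_1)/a_1$. Symmetrically, the frequency of inaction is $\kappa(1+\rho_0)/a_0$. The long-run odds of investing are
$$\frac{a_0}{a_1}\cdot\frac{1+\rho_1}{1+\rho_0}.$$

The blind prediction is correct only if $\rho_0=\rho_1$. For instance, let $(q_{00},q_{10},q_{01},q_{11})=(.95,.15,.05,.85)$. Berk-Nash equilibrium allows every investment frequency in $[1/18,17/18]$. The blind equilibrium gives $1/2$, and learning gives $9/10$.

## 5 Equilibrium foundation

### 5.1 Bayesian learning

Let $B(\mu;o,x,y)$ be the Bayesian update of $\mu$, let $\mu_t$ be the belief at date $t$, and let $\bar Q_\mu=\int Q_\vartheta\,\mu(d\vartheta)$. The agent's action values are the bounded solution of
$$W(o,x,\mu)=\int\Big\{\pi(o,x,y)+\delta\max_{x'}W\big(o(y),x',B(\mu;o,x,y)\big)\Big\}\bar Q_\mu(dy\mid o,x).\tag{2}$$
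A policy is **optimal** if $x_t$ always maximizes $W(o_t,\cdot,\mu_t)$. Indifference may be resolved at random and as a function of the entire history, including omitted states.

**Theorem 1.** *Consider a smooth SMDP and an optimal policy. With probability one, if $(m_t)_t$ converges and its limit $m$ is strongly identified and nondegenerate, then $m$ is a tally equilibrium.*

*Proof.* See Appendix A.3.

The limit may be random. The proof subtracts the value of $\sigma$ from (2), multiplies by $t$, and obtains (1) in the limit. Nondegeneracy then shows that the empirical distribution of the tally does not escape to infinity.

### 5.2 Convergence

Let $d=1$, with primes denoting derivatives in $\theta$. Consider the following conditions.

**C1.** There is $\gamma>0$ such that $\ell''\le-\gamma$ everywhere.

**C2.** Only finitely many parameter values have ties. Each such $\theta$ is interior and has a single tie with $G\ne0$. At each such $\theta$, the score $\ell'(\theta;o,x,\cdot)$ has an absolutely continuous law under $\lambda(\cdot\mid o,x)$ for all $o,x$.

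**C3.** $Q$ has full support, $K(m,\cdot)$ has an interior minimizer for every stationary $m$, and $b_0b_1\neq0$ at each tie.

C1 and C2 concern only the agent's model and preferences. The requirements on $\ell$ hold, for example, in exponential families whose sufficient statistic is bounded and has a density. The last part of C3 says that neither tied strategy has its best fit exactly at the point of indifference. Under C3, each pure strategy $\sigma:O\to X$ has a unique stationary distribution $n^\sigma$.

**Theorem 2.** *Consider a smooth SMDP with $d=1$ that satisfies C1–C3. Its tally equilibria are the following finitely many distributions:*

1. *each $n^\sigma$ such that $\sigma$ is the unique optimal strategy at $\theta(n^\sigma)$;*
2. *for each restoring tie, the invariant state-action distribution of its sign chain.*

*Under any optimal policy, $(m_t)_t$ converges almost surely to one of these, and each is the limit with positive probability.*

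*Proof.* See Appendix A.4.

The list does not depend on the prior. In a subjectively static SMDP it does not depend on $\delta$ either.

To see how much is selected, take a restoring tie whose cell contains $k$ states. The stationary distributions that use optimal actions form a polytope of dimension $k$, parameterized by the $k$ mixing probabilities. The hyperplane $b=0$ strictly separates $n^{\sigma_0}$ from $n^{\sigma_1}$. The Berk-Nash equilibria with this belief therefore form a polytope of dimension $k-1$. Learning reaches exactly one of its points.

**Theorem 3.** *Fix a smooth, subjectively static model and payoffs with $d=1$ that satisfy C1 and C2, and let $|S|\ge2$. Let $\mathcal Q$ be the set of transition functions that satisfy C3, with the total variation topology. For all $Q$ in an open and dense subset of $\mathcal Q$, no tally equilibrium at a tie shares both its belief and its action frequencies with a blind Berk-Nash equilibrium. For these $Q$, the probability of converging to a mixed blind equilibrium is zero.*

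*Proof.* See Appendix A.5.

The proof also shows that the ingredients of Berk-Nash equilibrium do not determine long-run behavior.

**Corollary 1.** *In the setting of Theorem 3, suppose that there is at least one tie. Then there are two elements of $\mathcal Q$ with the same law of $s'$ given $(s,x)$, and the same law of $y$ given $(s,x)$, under which the action frequencies converge almost surely to different constants.*

These two environments have the same divergence $K$, the same optimal actions, and the same stationary distributions. They differ only in how the agent's evidence is correlated with the next omitted state.

### 5.3 Discussion

*Mixed strategies.* EP offer two readings of mixing: as a frequency of actions, and as a response to payoff perturbations. The results here concern the first. Independent perturbations of fixed size that make choice continuous in the belief would remove the effect of movements of order $1/t$. With omitted states, the modeler must therefore choose between the two readings.

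*Scope.* With several ties, nondegeneracy is an assumption that I have not shown to be generic. Convergence is proved only for one parameter. With finitely many outcomes, Theorem 1 and Proposition 1 apply, but I do not claim uniqueness of the tally law. Theorems 2 and 3 do not cover EP's effort example, which has finitely many outcomes and an uninformative action.

## A Appendix

Throughout, $\|g\|$ is the supremum of $|g|$, and $C$ is a constant that may change from line to line. The *martingale law* is the fact that averages of uniformly bounded martingale differences converge to zero almost surely.

### A.1 Proof of Proposition 1

Let $\bar w(z)=\max_xw(o^*,x,z)$. Start at $o^*$ and follow $\sigma_j$ under $Q_\theta$. Let $\tau\ge1$ be the return time to $o^*$, and let $\xi$ be the sum of the increments up to then, so that $|\xi|\le\tau\|g\|$. Define
$$T_jf(z)=\mathbb E_j\big[\delta^\tau f(z+\xi);\ \tau<\infty\big],\qquad\beta_j=T_j1\le\delta.$$
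These are convolution operators, so they commute on functions of linear growth.

The two action values at $o^*$ are $z+T_1\bar w$ and $T_0\bar w$. Let $D$ be the first minus the second, and write $D=D^+-D^-$. Then
$$(I-T_0)\bar w=D^+,\qquad(I-T_1)\bar w=z+D^-.$$
Apply $I-T_1$ to the first identity and $I-T_0$ to the second. Equating the results gives, for some constant $c_0$,
$$D=(1-\beta_0)z-c_0+T_1D^+-T_0D^-.\tag{3}$$

Fix $a>0$ and put
$$e_1(z)=D^+(z)-D^+(z+a),\qquad e_0(z)=D^-(z+a)-D^-(z).$$
Their sum is $e(z)=D(z)-D(z+a)$. All three functions are bounded and continuous, because $D$ is Lipschitz. Since $e_0$ and $e_1$ never have opposite signs, $e^+=e_0^++e_1^+$. By (3),
$$e=-(1-\beta_0)a+T_1e_1+T_0e_0.\tag{4}$$
Hence $e^+\le T_1e_1^++T_0e_0^+$.

Choose $\eta>0$ with $\delta\exp(\eta\|g\|)<1$. Integration against $\exp(-\eta|z|)$ yields
$$\int e^+(z)\exp(-\eta|z|)\,dz\le\delta\exp(\eta\|g\|)\int e^+(z)\exp(-\eta|z|)\,dz.$$
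Thus $e^+\equiv0$. (This comparison in an integral norm is in the spirit of Crandall and Tartar [1980].)

It follows that $e_0,e_1\le0$, and (4) gives $D(z+a)-D(z)\ge(1-\beta_0)a$. So $D$ increases strictly from $-\infty$ to $\infty$, and $c$ is its zero. ∎

### A.2 Proof of Proposition 2

I use the following result of Meyn and Tweedie [2009, Theorems 15.0.1 and 16.0.1]. Let $P$ be a $\psi$-irreducible aperiodic kernel. Suppose that $PV\le\rho V+C\mathbf 1_F$ for a finite function $V\ge1$, a number $\rho<1$, and a petite set $F$. Then $P$ has a unique invariant probability $\nu$, we have $\nu(V)<\infty$, and $P^n$ converges geometrically to $\mathbf 1\otimes\nu$ in the operator norm induced by $\sup|f|/V$.

Translate the cutoff to zero. The law of $z+g$ is atomless, so a tally law puts no mass on $z=0$. Tally laws therefore correspond to invariant probabilities of the sign chain, whose kernel I denote by $P$.

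*Step 1: irreducibility.* Under $Q_\theta$, the increment $g$ is atomless with mean zero. By full support, there is $\epsilon>0$ such that $\{g>\epsilon\}$ and $\{g<-\epsilon\}$ each have true probability at least $\epsilon$ at every pair $(s,x)$ used by the chain.

Fix a state $s^\circ$ and an integer $k\ge2$ with $(k-1)\epsilon>\|g\|$. Consider the displacement of $z$ along $k$-step loops from $s^\circ$ to $s^\circ$ under $\sigma_1$. Its subprobability density is a finite sum of convolutions of nonnegative integrable functions, so it has a lower semicontinuous version. Taking $k-1$ steps larger than $\epsilon$ and then moving to $s^\circ$ shows that this density is positive on an open interval $I_+\subset(0,\infty)$. Likewise it is positive on an open interval $I_-\subset(-\infty,0)$.

The intervals $iI_++jI_-$, for $i,j\ge1$, cover $\mathbb R$. A path from $z$ to $z'$ that makes its upward loops before its downward loops never falls below $\min\{z,z'\}-k\|g\|$. Hence there is an everywhere positive, lower semicontinuous function $p$ such that
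$$\sum_{n\ge1}2^{-n}P^n\big((s^\circ,z),\{s^\circ\}\times dz'\big)\ge p(z'-z)\,dz'\qquad\text{for }z,z'>k\|g\|.$$
From any bounded set, repeated upward steps followed by a move to $s^\circ$ reach a compact subset of $\{s^\circ\}\times(k\|g\|,\infty)$, in a fixed time and with probability bounded below. So $P$ is $\psi$-irreducible and bounded sets are petite. The same holds for the aperiodic kernel $(I+P)/2$, which has the same invariant laws.

*Step 2: restoring ties.* Since $\sigma_j$ induces an irreducible finite chain, there is $\phi_j:S\to\mathbb R$ with
$$\mathbb E[g+\phi_j(s')\mid s,\sigma_j]=\phi_j(s)+b_j.$$
Let $V(s,z)$ equal $\exp\{\eta(z+\phi_1(s))\}$ for $z>0$ and $\exp\{-\eta(z+\phi_0(s))\}$ for $z\le0$, rescaled so that $V\geq1$. The ratio $PV/V$ is $1+\eta b_1+O(\eta^2)$ for $z>\|g\|$, and $1-\eta b_0+O(\eta^2)$ for $z<-\|g\|$. For small $\eta>0$, therefore,
$$PV\le\rho V+C\mathbf 1\{|z|\le\|g\|\}\quad\text{with }\rho<1.\tag{5}$$
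The cited result applies to $(I+P)/2$ and gives existence and uniqueness. Since $|z|$ is integrable under the invariant law, its state-action marginal $m$ satisfies
$$b(m)=0.\tag{6}$$

*Step 3: other ties.* Suppose that $b_1>0$. By the law of large numbers, a chain started high enough has positive probability of staying positive and tending to $+\infty$. Such levels can be reached from every point. In a stationary chain, $z_t\to\infty$ has probability zero. Hence there is no invariant probability. The case $b_0<0$ is symmetric. ∎

### A.3 Proof of Theorem 1

Let $\Lambda_t(\vartheta)=\sum_{\tau<t}\ell(\vartheta;o_\tau,x_\tau,y_\tau)$. Apply the martingale law to $\ell$ and its first two derivatives on a countable dense subset of $\Theta$. The derivative bounds give equicontinuity, so
$$\|\Lambda_t/t+K(m_t,\cdot)\|_{C^2(\Theta)}\to0\quad\text{almost surely.}\tag{7}$$

**Claim A.** *Let $m$ be strongly identified and put $\theta=\theta(m)$. Suppose that $t_j\to\infty$ and $F_j\to K(m,\cdot)$ in $C^2(\Theta)$, and let $\mu^j\propto e^{-t_jF_j}\mu_0$. Then $\mu^j$ converges to the point mass at $\theta$. For every $f\in C^2(\Theta)$, uniformly in $(o,x,y)$,*
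$$t_j\Big(\int f\,dB(\mu^j;o,x,y)-\int f\,d\mu^j\Big)\to\nabla f(\theta)^\top H(m)^{-1}\nabla\ell(\theta;o,x,y).$$

*Proof.* This is Laplace's method. The minimizers $\theta_j$ of $F_j$ converge to $\theta$. For large $j$ they are interior, and $F_j(\vartheta)-F_j(\theta_j)\ge c|\vartheta-\theta_j|^2$ on $\Theta$ for a fixed $c>0$. By dominated convergence, the law of $\sqrt{t_j}(\vartheta-\theta_j)$ under $\mu^j$ converges to $N(0,H(m)^{-1})$, together with all its moments.

The difference in parentheses equals $\mathrm{Cov}_{\mu^j}(f,e^\ell)/\int e^\ell d\mu^j$. Expand $f$ and $e^\ell$ to first order at $\theta_j$. The remainders contribute $O(t_j^{-3/2})$ to the covariance, uniformly in $(o,x,y)$. The linear terms give the stated limit. ∎

Theorem 1 is the case $h\equiv1$ of the next claim. The extra generality is needed for Theorem 2.

**Claim B.** *Fix $h:S\times X\to(0,\infty)$ and write $h(m)=\sum h(s,x)m(s,x)$. Under an optimal policy, the following holds almost surely. Suppose that there is a nondegenerate pair $(\theta,H)$ such that every limit point $m$ of $(m_t)_t$ is strongly identified, with $\theta(m)=\theta$ and $H(m)=h(m)H$. Then every limit point is the marginal of a tally law for $(\theta,H)$.*

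*Proof.* Put $N_t=t\,h(m_t)$ and $\bar A_\mu=\int A_\vartheta\,\mu(d\vartheta)$. The tally is
$$z_t=N_t\big(\bar A_{\mu_t}(e)\big)_{e\in\mathcal E}.$$
There are finitely many possible pairs $(\sigma,\mathcal E)$, and each defines an adapted process $z_t$. The martingale law will be applied to countably many functions of these processes, chosen independently of $(\theta,H)$. So there is a single exceptional null set. Fix a history outside it that satisfies (7) and the hypothesis.

*Step 1: increments.* Let $k_t=\lceil\sqrt t\,\rceil$. Let $\mathcal B_t$ be the set of beliefs obtained from $\mu_t$ by at most $2k_t$ further observations. These observations change $\Lambda_t/t$ by $O(t^{-1/2})$ in $C^2$. Claim A therefore applies to any sequence of beliefs in $\mathcal B_t$, along any subsequence on which $m_t$ converges.

It follows that, uniformly over $\mu\in\mathcal B_t$, $e\in\mathcal E$, and $(o,x,y)$,
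$$\int|\vartheta-\theta|\,d\mu\to0,\qquad N_t\big(\bar A_{B(\mu;o,x,y)}(e)-\bar A_\mu(e)\big)\to g_e(o,x,y).\tag{8}$$
Write $z_{t+1}(y)$ for the next tally if $y_t=y$. Since $A_\theta=0$ on $\mathcal E$ and $N_{t+1}-N_t$ is bounded,
$$z_t/t\to0,\qquad\sup_y|z_{t+1}(y)-z_t-g(o_t,x_t,y)|\to0.\tag{9}$$

*Step 2: optimality.* Define $U(o,x,\mu)=W(o,x,\mu)-\int V_\vartheta^\sigma(o)\,d\mu$. By (2) and Bayes' rule,
$$U(o,x,\mu)=\bar A_\mu(o,x)+\delta\int\max_{x'}U\big(o(y),x',B(\mu;o,x,y)\big)\,\bar Q_\mu(dy\mid o,x).$$
Thus $U$ is the action value of the problem with per-period reward $\bar A_\mu$. (This is the performance-difference identity of Kakade and Langford [2002], averaged over the belief.)

Following $\sigma$ earns zero in this problem, so $\max_xU\ge0$. By (8), all rewards on $\mathcal B_t$ are at most $o(1)$. Hence $U(o,x,\mu)=A_\theta(o,x)+o(1)$, uniformly over beliefs within $k_t$ observations of $\mu_t$. For large $t$, an optimal plan therefore uses only actions in $X_\theta$ during the next $k_t$ periods.

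Take any plan, as a function of future outcomes, that uses only such actions. Compare $N_t$ times its value in this problem with its value in the tally problem started at $z_t$. There is a sequence $\epsilon_t\to0$, independent of the plan, with the following two properties.

- After $k<k_t$ observations, the two rewards differ by at most $k\epsilon_t$. This follows from (8).
- The laws of the first $k$ outcomes under $\mu_t$ and under $\theta$ differ in total variation by at most $k\epsilon_t$. This follows from (8), because $Q_\vartheta$ is Lipschitz in $\vartheta$ in total variation.

The two values consequently differ by at most
$$C\epsilon_t\sum_{k\ge0}\delta^kk\,(1+|z_t|+k)+Ct\,\delta^{k_t}.$$
The last term also bounds the effect of changing a plan after $k_t$ periods. Taking suprema over plans with first action $x$ gives
$$N_tU(o,x,\mu_t)=w(o,x,z_t)+o(1+|z_t|)\qquad\text{for }x\in X_\theta(o).\tag{10}$$

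*Step 3: stationarity.* Compactify $\mathbb R^{\mathcal E}$ by adding the sphere of directions $u$ at infinity, and call the result $\bar Z$. Set $u+g=u$.

Let $m$ be a limit point of $(m_t)_t$. Pass to a subsequence along which the empirical law of $(s_t,x_t,z_t)$ converges to a law $\nu$ on $S\times X\times\bar Z$ with marginal $m$. The law $\nu$ is carried by the limit points of $(s_t,x_t,z_t)$. By (10), at such a point $x$ maximizes $w(o(s),\cdot,z)$ if $z$ is finite. Dividing (10) by $|z_t|$ shows that $x$ maximizes $v(o(s),\cdot,u)$ at a direction $u$.

Let $f$ be continuous on $S\times\bar Z$. The function
$$\hat f(s,x,z)=\mathbb E_{Q(\cdot\mid s,x)}\big[f(s',z+g(o(s),x,y))\big]$$
is continuous. By (9), the conditional mean of $f(s_{t+1},z_{t+1})$ given the history through $x_t$ is $\hat f(s_t,x_t,z_t)+o(1)$. Applying the martingale law to a countable dense set of functions $f$ gives $\int\hat f\,d\nu=\int f\,d\nu$ for all continuous $f$.

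So $\nu$ satisfies the stationarity condition of Definition 4 on $\bar Z$. Points at infinity do not move, and finite points remain finite. For almost every direction $u$, the conditional law $n_u$ of $(s,x)$ given $u$ is therefore stationary.

*Step 4: no mass at infinity.* For unit vectors $z$, Definition 5 imposes a strict inequality on a compact set of pairs $(z,n)$. We may thus take $L$ from a fixed countable family that is $C^1$-dense on the sphere.

Let $L_1$ be a $C^1$ function that vanishes near the origin and equals $L$ for $|z|\ge1$. For positive integers $R$, let $L_R(z)=RL_1(z/R)$ and
$$\Delta_R(s,x,z)=\mathbb E_{Q(\cdot\mid s,x)}\big[L_R(z+g)-L_R(z)\big].$$
The functions $\Delta_R$ are uniformly bounded. Each extends continuously to infinity, with value $\nabla L(u)\cdot\mathbb E_{Q(\cdot\mid s,x)}[g]$. At each finite $z$, $\Delta_R=0$ for large $R$.

Apply the martingale law to the increments of $L_R(z_t)$, truncated at each integer level. By (9), some truncation is eventually inactive for all $y$, the conditional means are $\Delta_R(s_t,x_t,z_t)+o(1)$, and $L_R(z_t)/t\to0$. Hence $\int\Delta_R\,d\nu=0$. Letting $R\to\infty$,
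$$\int_{\text{infinity}}\nabla L(u)\cdot b(n_u)\,d\nu=0.$$
By Step 3 and nondegeneracy, the integrand is strictly negative. So $\nu$ puts no mass at infinity, and it is a tally law. ∎

### A.4 Proof of Theorem 2

*The list.* By C1 and C3, every stationary distribution is strongly identified. If the belief of a tally equilibrium has no tie, the equilibrium is of type 1. If it has a tie, the equilibrium is of type 2 by Proposition 2, since the scalar $H$ only rescales $z$.

Conversely, distributions of type 1 are tally equilibria by definition. For type 2 at the tie $\theta$, (6) and $G\ne0$ give $K'(m,\theta)=0$. Thus $\theta(m)=\theta$, as required. Distinct equilibria on the list have distinct beliefs.

Let $\hat\theta_t$ be the maximizer of $\Lambda_t$.

**Claim C.** *Let $J=[a,a']$, with $a<a'$, be an interior interval without ties, and let $\sigma$ be the optimal strategy on $J$.*

*(i) There is $t_0$ such that the agent follows $\sigma$ whenever $t\ge t_0$ and $\hat\theta_t\in J$.*

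*(ii) If $\theta(n^\sigma)<a$, there are $C,c>0$ such that, given any history up to $T$, the probability that $\hat\theta_t\le a$ and $\hat\theta_{t'}\ge a'$ for some $T\le t<t'$ is at most $Ce^{-cT}$. If $\theta(n^\sigma)>a'$, the same bound holds for downward crossings.*

*Proof.* The optimal strategy is constant on $J$ by uniqueness and upper hemicontinuity.

(i) By C1 and the bound on $\ell'$,
$$-Ct|\vartheta-\hat\theta_t|\le\Lambda_t(\vartheta)-\Lambda_t(\hat\theta_t)\le-\gamma t(\vartheta-\hat\theta_t)^2/2.$$
So $\mu_t$ concentrates around $\hat\theta_t$, uniformly over histories.

Define $U$ as in Step 2 of Claim B, and let $V_\vartheta(o,x)$ be the action value when $\vartheta$ is known. Then $U(o,\sigma(o),\mu)\ge0$, while
$$U(o,x,\mu)\le\int\{V_\vartheta(o,x)-V^\sigma_\vartheta(o)\}\,d\mu.$$
For $x\ne\sigma(o)$, the integrand is continuous on $\Theta$ and strictly negative on $J$. This proves (i).

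(ii) We may assume $T\ge t_0$. Any upward crossing contains one with $\hat\theta_\tau\in J$ for $t<\tau<t'$, and by (i) the agent follows $\sigma$ at these dates. By C1,
$$\Lambda_t'(a)\le0,\qquad\Lambda_{t'}'(a)\ge\gamma(a'-a)t'.$$

Under $n^\sigma$, the mean of the score $\ell'(a;\cdot)$ is negative. Solving the Poisson equation gives $\phi:S\to\mathbb R$ with $\mathbb E[\ell'(a;\cdot)+\phi(s')\mid s,\sigma]\le\phi(s)$. Let $M$ be the martingale whose increments are $\ell'(a;o_\tau,x_\tau,y_\tau)+\phi(s_{\tau+1})$ minus their conditional means. On the crossing,
$$M_{t'}-M_t\ge\Lambda_{t'}'(a)-\Lambda_t'(a)-C\ge\gamma(a'-a)t'-C.$$
By Azuma's inequality, for fixed $t<t'$ this has conditional probability at most $Ce^{-ct'}$. Summing over $T\le t<t'$, and reducing $c$, gives the bound. Downward crossings are symmetric. ∎

*Convergence.* Consider interior intervals with rational endpoints that avoid the ties and the finitely many points $\theta(n^\sigma)$. By Claim C, almost surely each of them is crossed only finitely often. Hence $\hat\theta_t$ converges to some $\theta_\infty$.

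The martingale law, applied to the indicators of $s_{t+1}$, shows that every limit point $m$ of $(m_t)_t$ is stationary. By (7), $\theta(m)=\theta_\infty$.

If $\theta_\infty$ has no tie, Claim C(i) shows that the agent eventually follows its optimal strategy $\sigma$. Then $m_t\to n^\sigma$, which is of type 1.

Otherwise $\theta_\infty$ is one of the finitely many values with a tie. For each of these, apply Claim B with $h(m)=K''(m,\theta_\infty)$ and $H=1$. Every limit point is then the marginal of a tally law. By Proposition 2, the tie is restoring and this marginal is unique. So $(m_t)_t$ converges to an equilibrium of type 2.

*Positive probability.* Let $\theta^*$ be the belief of a tally equilibrium. Choose $\eta>0$ so that $[\theta^*-2\eta,\theta^*+2\eta]$ is interior and contains no other tie or equilibrium belief.

The optimal strategy on $(\theta^*,\theta^*+2\eta]$ has best fit at most $\theta^*$, and the one on $[\theta^*-2\eta,\theta^*)$ has best fit at least $\theta^*$. For type 1, both fits equal $\theta^*$. For type 2 with $G>0$, the two strategies are $\sigma_1$ and $\sigma_0$, and the assertion follows from $b_1<0<b_0$. The case $G<0$ is symmetric.

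Apply Claim C to $[\theta^*+\eta,\theta^*+2\eta]$ and $[\theta^*-2\eta,\theta^*-\eta]$. Given $|\hat\theta_T-\theta^*|\le\eta$, the estimate stays within $2\eta$ of $\theta^*$ forever with probability at least $1-Ce^{-cT}$. On that event, the limit is the chosen equilibrium.

It remains to show that $|\hat\theta_T-\theta^*|\le\eta$ has positive probability for large $T$. Keep the policy, draw $y$ from $Q_{\theta^*}$, and draw $s'$ from its true conditional law given $(s,x,y)$. In this auxiliary process, $\Lambda_t'(\theta^*)$ is a martingale with bounded increments. Therefore, almost surely,
$$|\hat\theta_t-\theta^*|\le|\Lambda_t'(\theta^*)|/(\gamma t)\to0.$$
By full support, the auxiliary and true laws of finite histories are equivalent. The event thus has positive true probability for all large $T$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Fix a value $\theta$ with a tie, label the tied actions $0$ and $1$, and set $H=1$. The set $\mathcal Q_\theta$ on which this tie is restoring is open and closed in $\mathcal Q$.

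For any full-support $Q$ that makes the tie restoring, let $\nu_Q$ be the invariant law of the sign chain and $\alpha$ its frequency of action $1$. Let $n_\alpha$ be the stationary distribution when action $1$ is played with probability $\alpha$ in every state, and action $0$ otherwise. Define
$$\Phi(Q)=b(n_\alpha).$$
A blind equilibrium with belief $\theta$ and frequency $\alpha$ must equal $n_\alpha$ and have zero mean score, so it requires $\Phi(Q)=0$. There are finitely many ties. It therefore suffices to show that $\{\Phi\ne0\}$ is open and dense in $\mathcal Q_\theta$.

*Step 1: $\Phi$ is continuous, and analytic along analytic paths.* Fix $Q$ and take $V$ from (5). The transition operator $P_{Q'}$ is bounded in the norm $\sup|f|/V$, and it depends linearly and continuously on $Q'$.

Let $\Pi=\mathbf 1\otimes\nu_Q$. Geometric convergence of the powers of $(I+P_Q)/2$ implies that $I-P_Q+\Pi$ is invertible. For $Q'$ near $Q$, (5) persists with a slightly larger $\rho$, so $\nu_{Q'}(V)<\infty$. From $\nu_{Q'}(I-P_{Q'}+\Pi)=\nu_Q$ we obtain
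$$\nu_{Q'}=\nu_Q(I-P_{Q'}+\Pi)^{-1}.$$
The right side is analytic in $Q'$, by the Neumann series. Finally, $n_\alpha$ is a rational function of $\alpha$ and the transition probabilities. This proves the step, and hence openness.

*Step 2: a transition function with $\Phi\ne0$.* Fix a state $s^\circ$ and a small $a>0$. Define $\tilde Q$ as follows. For $x\in\{0,1\}$, exponentially tilt $Q_\theta(\cdot\mid x)$ so that the mean of $g$ is
$$a\ \text{ if }x=0,\qquad-a\ \text{ if }x=1,\ s\ne s^\circ,\qquad-2a\ \text{ if }x=1,\ s=s^\circ.$$
This is possible because $g$ has mean zero and positive variance under $Q_\theta$. Let $s'=s^\circ$ if $g$ exceeds its median given $(s,x)$. Otherwise let $s'$ be uniform on the remaining states. For any other action, draw $y$ from $Q_\theta$ and $s'$ uniformly.

Then $\tilde Q$ has full support, and $\tilde Q(s^\circ\mid s,x)=1/2$ for both tied actions. Its drifts are $\tilde b_0=a$ and $\tilde b_1=-3a/2$, so the tie is restoring.

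Let $m$ be the invariant state-action distribution of the sign chain, and let $p(s,z)=\Pr(z+g>0\mid s,z)$. Stationarity gives $\mathbb E[p]=\alpha$. Given $(s,z)$, the events $\{s'=s^\circ\}$ and $\{z+g>0\}$ are nested. Hence
$$m(s^\circ,1)=\mathbb E\big[\min\{p,1/2\}\big]\ge\alpha/2,$$
with equality only if $p\in\{0,1\}$ almost surely. But $p>0$ when $z>0$, and $p<1$ when $z<0$. Equality would thus mean that $z$ never changes sign, which contradicts $\tilde b_1<0<\tilde b_0$. So $m(s^\circ,1)>\alpha/2$.

By (6),
$$1-2\alpha-m(s^\circ,1)=0.\tag{11}$$
Therefore
$$\Phi(\tilde Q)=a(1-2\alpha-\alpha/2)=a\big(m(s^\circ,1)-\alpha/2\big)>0.$$

*Step 3: density.* Take $Q\in\mathcal Q_\theta$. For $x\in\{0,1\}$, let $p_x$ and $\tilde p_x$ be the stationary state distributions under the constant action $x$ for $Q$ and $\tilde Q$. For $\tau\in[0,1]$, define
$$Q^\tau(\cdot\mid s,x)=\frac{(1-\tau)p_x(s)Q(\cdot\mid s,x)+\tau\tilde p_x(s)\tilde Q(\cdot\mid s,x)}{(1-\tau)p_x(s)+\tau\tilde p_x(s)}.$$
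Leave the other actions unchanged, since they do not affect $\Phi$.

This path is analytic and has full support. Under action $x$, its stationary state distribution is $(1-\tau)p_x+\tau\tilde p_x$, and its drift is $(1-\tau)b_x+\tau\tilde b_x$. So the tie is restoring along the whole path.

By Steps 1 and 2, $\tau\mapsto\Phi(Q^\tau)$ is analytic on $[0,1]$ and nonzero at $1$. It is therefore nonzero for arbitrarily small $\tau>0$. For small $\tau$ we have $Q^\tau\in\mathcal Q_\theta$, because the remaining parts of C3 are strict inequalities over compact sets. This proves density. The last assertion of Theorem 3 follows from Theorem 2. ∎

*Proof of Corollary 1.* Take $\tilde Q$ from Step 2. Form a second transition function by letting $s'=s^\circ$ when $g$ is *below* its median. The two have the same marginal laws of $s'$ and of $y$.

In both cases $|K'(m,\theta)|\le2a/|G|$ for all $m$, so by C1 every best fit is within $O(a)$ of $\theta$. For small $a$, C3 therefore holds. Also, the optimal strategy on each side of $\theta$ has its best fit on the other side. The only tally equilibrium is thus the one at $\theta$, and Theorem 2 gives almost sure convergence to it.

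Under $\tilde Q$, (11) and $m(s^\circ,1)>\alpha/2$ give $\alpha<2/5$. Under the second transition function, the same argument gives
$$m(s^\circ,1)=\mathbb E\big[\max\{p-1/2,0\}\big]<\alpha/2,$$
and so $\alpha>2/5$. ∎
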